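# Convexity and Information Gradients for Vector Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the formulas of Wang, Carlson, Rodrigues, Wilcox, Calderbank and Carin for the gradient of mutual information in the vector Poisson model $Y|X\sim\mathrm{Pois}(\Phi X+\lambda)$. A short proof is presented, in which the inequalities of Gibbs and Cauchy–Schwarz bound a difference quotient from both sides. Provided that $\mathbb E[X_k\log(1+X_k)]<\infty$ for all $k$, no assumption on the interchange of derivatives and integrals is needed. The formulas then hold at every positive entry of $\Phi$ or $\lambda$, and as right derivatives at zero entries where the expectations in the signal-recovery formula converge absolutely. When $\Phi$ has no zero column, the moment condition is already necessary for those expectations to be finite. The remaining cases are settled in a few lines under the original regularity conditions. Both signal recovery and classification are covered.

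## 1 Introduction

Derivatives of mutual information can often be written in terms of conditional means. This was shown for the Gaussian channel in [6], and extended to gradients with respect to the channel matrix in [10]. The scalar Poisson channel was treated in [7, 1], and Lévy channels in [8]. For the vector Poisson model, gradients with respect to the measurement matrix and the dark current were obtained in [14, 15], and were used in [14] to design compressive measurements.

The proof in [14] follows the method of Palomar and Verdú [11]. It assumes four conditions on the interchange of differentiation and integration, together with an integrability condition, and first derives a general score representation of the derivative. The Poisson log-likelihood is then expanded term by term, and three further lemmas reassemble the terms into conditional means. The dark current requires a second calculation.

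This paper gives a simpler proof, based on convexity. Mutual information is an explicit function of the rates minus a function $F$ of the output law. Under a moment condition, we show that every difference quotient of $F$ lies between the values of its claimed derivative at the two endpoints. The output law is never differentiated, so the score representation and its expansion are not needed. One argument handles both the matrix and the dark current.

The ingredients have earlier sources. The ratio formula for the conditional mean is due to Robbins [13], and its monotonicity is classical; see [3] for a study of this estimator. Coupling two channels through extra counts is the incremental-channel idea of [6, 7], and we also use the Poisson identity of Chen [2]. The closest precedent for the method is the work of Eskenazis and Gavalakis [4], who combine Gibbs' inequality with log-convexity to prove concavity of entropy for Gaussian mixtures. Related convexity properties under thinning appear in [16]. To our knowledge, the vector Poisson gradient has not previously been derived in this way.

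## 2 Mutual Information for Poisson Mixtures

### 2.1 Motivation

Gibbs' inequality states that an expected log-probability is largest when it is computed with the true law. To compare two parameter values, we may therefore freeze the law inside the logarithm at either one of them. One choice gives a lower bound and the other an upper bound, as in envelope theorems [9]. After freezing, it remains to see how a fixed function changes when counts are added. For a Poisson mixture that function is convex in each count, so its change is controlled by its first and last increments.

### 2.2 Existing results for Poisson measurements

The derivative with respect to the gain of a scalar channel is known under the condition $\mathbb E[X\log X]<\infty$ [1, 8]. Poisson information–estimation relations have also been derived by Malliavin calculus [12]. Recently, Gorle and Weissman [5] gave a short chain-rule proof for finitely many rate vectors on the probability simplex, all scaled by one gain. That proof uses the independence of the total count from the input, which fails for general $\Phi$ and $P_X$. Our point of comparison for the general model is therefore [14].

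### 2.3 Conditional-mean estimation

For $u\in\mathbb R_+^m$ and $y\in\mathbb Z_+^m$, write $|u|=\sum_ku_k$, $u^y=\prod_ku_k^{y_k}$ and $y!=\prod_ky_k!$. Let $e_i$ be the $i$th unit vector. Logarithms are natural, $0^0=1$, and a logarithm multiplied by zero is read as zero.

Let $Y$ have conditionally independent Poisson components with a random rate vector $U$, and put

$$w(y)=U^ye^{-|U|},\qquad q(y)=\mathbb E[w(y)]=y!\,P(Y=y).\tag{1}$$

Since $w(y+e_i)=U_iw(y)$, Bayes' rule gives Robbins' formula: for $q(y)>0$,

$$r(y):=\mathbb E[U_i\mid Y=y]=\frac{q(y+e_i)}{q(y)}.\tag{2}$$

By Cauchy–Schwarz, $(\mathbb E[U_iw(y)])^2\le\mathbb E[w(y)]\,\mathbb E[U_i^2w(y)]$. That is, $q(y+e_i)^2\le q(y)\,q(y+2e_i)$, and hence

$$r(y)\le r(y+e_i)\tag{3}$$

wherever both sides are defined.

## 3 Vector Poisson Data

### 3.1 Model

The input is a random vector $X\in\mathbb R_+^n$, the measurement matrix is $\Phi\in\mathbb R_+^{m\times n}$, and the dark current is $\lambda\in\mathbb R_+^m$. The counts obey

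$$P(Y=y\mid X)=\prod_{k=1}^m\mathrm{Pois}\big(y_k;(\Phi X)_k+\lambda_k\big).\tag{4}$$

Gradients are arrays of partial derivatives, and a derivative at a zero entry is taken from the right.

Fix $i$, and let $t$ denote the entry being varied. Set $V=X_j$ if $t=\Phi_{ij}$, and $V=1$ if $t=\lambda_i$. In both cases the rate vector and its $i$th component take the form

$$U_t=U_0+tVe_i,\qquad R_t=R_0+tV.$$

We write $Y_t,w_t,q_t,r_t$ for the corresponding output and the quantities in (1) and (2).

### 3.2 Gradient of Mutual Information for Signal Recovery

Our moment condition is

$$\mathbb E[X_k\log(1+X_k)]<\infty,\qquad k=1,\dots,n.\tag{M}$$

We write (RC) for the regularity conditions of [14]. These are recalled in the Supplementary Material, which also contains the proofs.

**Theorem 1.** *In the model (4), suppose that either (M) or (RC) holds. Then*

$$\frac{\partial I(X;Y)}{\partial\Phi_{ij}}=\mathbb E\big[X_j\log((\Phi X)_i+\lambda_i)\big]-\mathbb E\big[\mathbb E[X_j|Y]\log\mathbb E[(\Phi X)_i+\lambda_i|Y]\big],\tag{5}$$

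$$\frac{\partial I(X;Y)}{\partial\lambda_i}=\mathbb E\big[\log((\Phi X)_i+\lambda_i)\big]-\mathbb E\big[\log\mathbb E[(\Phi X)_i+\lambda_i|Y]\big],\tag{6}$$

*at every entry for which the expectations on the right converge absolutely. Under (M), this convergence is automatic if the entry being varied is positive or if $\lambda_i>0$.*

The statement under (RC) is Theorem 1 of [14]. The statement under (M) already contains it whenever $\Phi$ has no zero column. Indeed, if $\Phi_{ij}>0$, then $\log((\Phi X)_i+\lambda_i)\ge\frac12\log(1+X_j)$ for all large $X_j$. Convergence of the first expectation in (5) thus forces (M) for $X_j$. A coordinate belonging to a zero column can be discarded, unless an entry of that column is the one being varied.

### 3.3 Gradient of Mutual Information for Classification

Let $C\in\{1,\dots,L\}$ be a class label with probabilities $\pi_c>0$, such that $C\to X\to Y$ is a Markov chain.

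**Theorem 2.** *Under (M), at every entry covered by Theorem 1,*

$$\frac{\partial I(C;Y)}{\partial\Phi_{ij}}=\mathbb E\left[\mathbb E[X_j|Y,C]\log\frac{\mathbb E[(\Phi X)_i+\lambda_i|Y,C]}{\mathbb E[(\Phi X)_i+\lambda_i|Y]}\right],\tag{7}$$

$$\frac{\partial I(C;Y)}{\partial\lambda_i}=\mathbb E\left[\log\frac{\mathbb E[(\Phi X)_i+\lambda_i|Y,C]}{\mathbb E[(\Phi X)_i+\lambda_i|Y]}\right].\tag{8}$$

*If instead (RC) holds for $P_X$ and for each $P_{X|C=c}$, these formulas hold wherever their right sides converge absolutely.*

### 3.4 Relationship to known scalar results

The case $m=n=1$ gives the scalar formulas of [7].

**Corollary 1.** *Let $Y|X\sim\mathrm{Pois}(\phi X+\lambda)$, with $\phi,\lambda>0$ and $\mathbb E[X\log(1+X)]<\infty$. With $\hat X=\mathbb E[X|Y]$,*

$$\frac{\partial I(X;Y)}{\partial\phi}=\mathbb E\left[X\log\frac{\phi X+\lambda}{\phi\hat X+\lambda}\right],\qquad\frac{\partial I(X;Y)}{\partial\lambda}=\mathbb E\left[\log\frac{\phi X+\lambda}{\phi\hat X+\lambda}\right].$$

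### 3.5 Conditional mean and convexity

Define

$$A(t)=\sum_k\mathbb E\big[U_{t,k}\log U_{t,k}-U_{t,k}\big],\qquad F(t)=\mathbb E[\log q_t(Y_t)],\qquad g(t)=\mathbb E[V\log r_t(Y_t)].\tag{9}$$

Conditioning on $Y_t$ shows that $g(t)$ is the second expectation in (5) or (6).

Assume (M), let $0\le s<t$, and let $V\log R_s$ be integrable. The proof of Theorem 1 rests on the decomposition $I(X;Y_t)=A(t)-F(t)$ and the inequality

$$g(s)\le\frac{F(t)-F(s)}{t-s}\le g(t).\tag{10}$$

Thus $F$ is convex on $[s,\infty)$, and the conditional-mean term of the gradient is its slope.

## 4 Application to Binary Designs

The matrices designed in [14] are binary, so finite changes of an entry are also of interest. Assume (M) and $\lambda_i>0$, and switch $\Phi_{ij}$ from $0$ to $1$. By (10),

$$A(1)-A(0)-g(1)\le I(X;Y_1)-I(X;Y_0)\le A(1)-A(0)-g(0).$$

The upper bound involves only prior expectations and the posterior under the current design. It therefore limits the gain from a switch without requiring inference under the new design.

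## 5 Conclusions

Under a moment condition, the vector Poisson gradient has been obtained from a two-sided bound on difference quotients. The bound follows from Gibbs' inequality and the monotonicity of the conditional mean. Together with a brief calculation for the cases outside that condition, this recovers the signal-recovery and classification theorems of [14] in full.

---

# Supplementary Material

## 1 Regularity Conditions

**Under (M).** We work on a parameter interval $[a,b]$, with $0\le a<b$, such that $V\log R_a$ is integrable. Put $Z=1+V+|U_b|$, so that $Z\log Z$ is integrable by (M). Every $a>0$ qualifies, because

$$-1/a\le V\log(aV)\le V\log R_a\le Z\log Z.$$

The value $a=0$ qualifies exactly when the first expectation in (5) or (6) converges absolutely there. This is the case when $t=\Phi_{ij}$ and $\lambda_i>0$, since then $R_0\ge\lambda_i$.

Zero rates cause no difficulty. Almost surely, either $V=0$ and $U_t$ does not depend on $t$, or $R_t\ge R_a>0$. Hence the event $\{w_t(y)>0\}$ is the same for all $t\in[a,b]$, and on $\{V>0\}$ it implies $w_t(y+e_i)>0$. Each logarithm of $q_t$ or $r_t$ used below is therefore almost surely finite or multiplied by zero.

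**Under (RC).** Write $p(y|X)$ and $p(y)$ for the conditional and marginal mass functions, and $d(y)=\partial_tp(y|X)$. The conditions of [14], as applied in equations (9)–(18) of its supplement, say that $H(Y|X)$ and $H(Y)$ are finite and may be differentiated under the sum and the expectation:

$$-\partial_tH(Y|X)=\mathbb E\sum_yd(y)\big(1+\log p(y|X)\big),\qquad-\partial_tH(Y)=\mathbb E\sum_yd(y)\big(1+\log p(y)\big).\tag{11}$$

Here both derivatives are finite, and the series converge absolutely for almost every $X$. None of this is assumed in the proof under (M).

## 2 Proof of Theorem 1

The two lemmas assume (M), with $[a,b]$ as above.

**Lemma 1.** *The expectation defining $g$ converges absolutely, and $g$ is continuous on $[a,b]$.*

*Proof of Lemma 1.* Write $v=\mathbb E[V|Y_t]$ and $r=\mathbb E[R_t|Y_t]$. The log-sum inequality gives $\mathbb E[V\log(R_t/V)|Y_t]\le v\log(r/v)\le v\log r+1$. Both $v$ and $r$ are at most $\mathbb E[Z|Y_t]$, and $Z\ge1$. Using $R_a\le R_t$ on the left and Jensen's inequality on the right, we get

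$$\mathbb E[V\log(R_a/V)\mid Y_t]-1\le v\log r\le\mathbb E[Z\log Z\mid Y_t].$$

Thus $|v\log r|\le\mathbb E[D|Y_t]$, where $D=1+|V\log(R_a/V)|+Z\log Z$ is an integrable function of $X$ that does not depend on $t$. This proves absolute convergence of

$$g(t)=\sum_y\frac{\mathbb E[Vw_t(y)]}{y!}\log\frac{q_t(y+e_i)}{q_t(y)}.$$

Each term is continuous by dominated convergence, since $w_t(y)\le y!$. Given $X$, the total count $|Y_t|$ is stochastically increasing in $t$. The terms with $|y|>K$ therefore have absolute sum at most $\mathbb E[D\,\mathbf 1\{|Y_b|>K\}]$, which tends to zero as $K\to\infty$. The series converges uniformly, so $g$ is continuous. $\square$

**Lemma 2.** *Inequality (10) holds for $a\le s<t\le b$, and $I(X;Y_t)=A(t)-F(t)$ on $[a,b]$, with all terms finite.*

*Proof of Lemma 2.* Since $Y_t$ has finite mean, $H(Y_t|X)\le H(Y_t)<\infty$. The information density $\log w_t(Y_t)-\log q_t(Y_t)$ is therefore integrable. Its first term is $\sum_k(Y_{t,k}\log U_{t,k}-U_{t,k})$, which is integrable by (M) and has mean $A(t)$. This gives the decomposition.

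Couple the outputs by $Y_t=Y_s+Ne_i$, where, given $X$, the count $N\sim\mathrm{Pois}((t-s)V)$ is independent of $Y_s$. For $\tau\in\{s,t\}$, formula (2) gives

$$\log\frac{q_\tau(Y_t)}{q_\tau(Y_s)}=\sum_{k=0}^{N-1}\log r_\tau(Y_s+ke_i),$$

and the summands are nondecreasing in $k$ by (3). Since $q_s/q_t$ is the ratio of the two output laws, Gibbs' inequality reads

$$\mathbb E\log q_s(Y_t)\le F(t),\qquad\mathbb E\log q_t(Y_s)\le F(s).$$

Take $\tau=s$ and bound every summand by the first. Then take $\tau=t$ and bound every summand by the last:

$$F(t)-F(s)\ge\mathbb E\log\frac{q_s(Y_t)}{q_s(Y_s)}\ge\mathbb E\big[N\log r_s(Y_s)\big]=(t-s)\,g(s),$$

$$F(t)-F(s)\le\mathbb E\log\frac{q_t(Y_t)}{q_t(Y_s)}\le\mathbb E\big[N\log r_t(Y_s+(N-1)e_i)\big]=(t-s)\,g(t).$$

Both final equalities use, conditionally on $(X,Y_s)$, the identity $\mathbb E[Nh(N-1)]=\mu\,\mathbb E[h(N)]$ for $N\sim\mathrm{Pois}(\mu)$. This identity follows from $k\,\mathrm{Pois}(k;\mu)=\mu\,\mathrm{Pois}(k-1;\mu)$, and Lemma 1 supplies the absolute convergence. $\square$

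*Proof of Theorem 1.* Assume (M), and choose $[a,b]$ to contain the given value of the entry. By (10) and the continuity of $g$, we have $F'=g$ on $[a,b]$. The integrand of $A$ has derivative $V\log R_t$, which lies between the integrable variables $V\log R_a$ and $Z\log Z$. Hence $A'(t)=\mathbb E[V\log R_t]$, and

$$\partial_tI(X;Y_t)=\mathbb E[V\log R_t]-\mathbb E[V\log r_t(Y_t)].\tag{12}$$

This is (5) for $V=X_j$ and (6) for $V=1$, which completes the proof under (M).

It remains to cover inputs that satisfy (RC) but not (M). Here the interchanges are assumed, and a condensed form of the calculation in [11, 14] suffices. Put $\iota(y)=\log(w_t(y)/q_t(y))$. Subtracting the two identities in (11) gives $\partial_tI=\mathbb E\sum_yd(y)\iota(y)$, where

$$d(y)=V\big(p(y-e_i|X)-p(y|X)\big)$$

and $p$ vanishes outside $\mathbb Z_+^m$. Convergence in (11) forces $R_t>0$ on $\{V>0\}$, since otherwise $d(y)>0=p(y|X)$ for some $y$. Finite entropies give $\sum_yp(y|X)|\iota(y)|<\infty$ almost surely, so we may split the series and shift its index. By (2),

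$$\partial_tI=\mathbb E\Big[V\,\mathbb E[\iota(Y_t+e_i)-\iota(Y_t)\mid X]\Big]=\mathbb E\Big[V\,\mathbb E\Big[\log\frac{R_t}{r_t(Y_t)}\,\Big|\,X\Big]\Big].\tag{13}$$

This equals (12) when the two expectations there converge absolutely. $\square$

## 3 Proof of Theorem 2

*Proof.* The chain rule and the Markov property give

$$I(C;Y_t)=I(X;Y_t)-\sum_c\pi_cI(X;Y_t\mid C=c),$$

with all terms finite. Since $\pi_c>0$, both (M) and the integrability of $V\log R_a$ pass to each class. Apply (12) to every term, or (13) under (RC). The contributions of $\log R_t$ cancel, leaving

$$\partial_tI(C;Y_t)=\mathbb E\left[V\log\frac{\mathbb E[R_t|Y_t,C]}{\mathbb E[R_t|Y_t]}\right].$$

This expectation converges absolutely, by Lemma 1 under (M) and by hypothesis under (RC). Conditioning on $(Y_t,C)$ gives (7) for $V=X_j$ and (8) for $V=1$. $\square$
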